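# A trichotomy for artificial local solutions in semivectorial bilevel programming and an application in bilevel optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** For finitely many lower level criteria, Dempe and Mehlitz proved under a closedness assumption that a point which solves the scalarized bilevel problem locally for all of its weights solves the semivectorial problem locally. We determine how badly this can fail when the criteria lie in a Banach space ordered by a cone with non-empty interior and weights are compared in norm. We assume separable decision spaces and a convex lower level with lower semicontinuous feasible-set-mapping. There are exactly three cases. If the set of weights is norm compact, there is no failure. If it is not compact but has the Radon–Nikodým property, failure is confined to countably many objective values, and every countable set occurs. Otherwise, there is a smooth problem without any local solution for which every feasible point of the scalarized problem is locally optimal. The same trichotomy holds for the KKT-reformulation under Slater's condition. Finally, we present a family of optimal control problems with a linear-quadratic follower and one state constraint. Their KKT-reformulation fails completely if this constraint is posed in $W_{1,1}$, whereas local optimality transfers if it is posed in $W_{1,p}$ with $1<p<\infty$.

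**Keywords** Bilevel Programming · Vector Optimization · Optimization in Banach Spaces · Radon–Nikodým Property · Optimal Control · State Constraints

## 1 Introduction and notation

We consider the optimistic semivectorial bilevel programming problem

$$F(x,y)\to\min_{x,y},\qquad x\in X_{ad},\qquad y\in\Psi_{we}(x),\tag{1}$$

in which $\Psi_{we}(x)$ is the set of weakly efficient points, with respect to a cone $C$, of

$$f(x,y)\to\min_y,\qquad g(x,y)\in-K_l.\tag{2}$$

Let $\Gamma(x)$ be the feasible set of (2). Our standing assumptions are the following:

- $X$ and $Y$ are separable Banach spaces, $W$ and $Z_l$ are arbitrary non-trivial Banach spaces, and $X_{ad}\subseteq X$ is any set,
- $F\colon X\times Y\to\mathbb R$, $f\colon X\times Y\to W$ and $g\colon X\times Y\to Z_l$ are continuous,
- $C\subseteq W$ and $K_l\subseteq Z_l$ are closed, convex, pointed cones, and $e$ is a fixed interior point of $C$,
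- $f(x,\cdot)$ is $C$-convex and $g(x,\cdot)$ is $K_l$-convex for each $x$,
- $\Gamma$ is lower semicontinuous at each point of its domain.

The usual way to treat (1) is to scalarize (2) and to hand the weights to the leader as new variables. For $W=\mathbb R^k$ with its natural order, Dempe and Mehlitz [7, Example 2.1] showed that this creates artificial local solutions. They also found the remedy [7, Theorem 2.1]: if the scalarized solution mapping is closed, local optimality for *all* associated weights implies local optimality for (1); see also [8]. Dempe and Dutta [6] had proved the analogue for Lagrange multipliers, and Benko and Mehlitz [1] treat general implicit variables in finite dimensions. The KKT-reformulation in Banach spaces is studied by Mehlitz and Wachsmuth [12, 13]. To our recollection, [12] already shows by example that the theorem of [6] can fail for infinite-dimensional multipliers, so we claim no novelty for the mere possibility of a failure.

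Our question is how much of the theorem survives. Call a point a *phantom* if it passes the test for all its weights but is not a local solution of (1). For every cone $C$ we determine how many objective values phantoms can have. The answer depends only on the set $\mathbb S$ of normalized weights.

| The set $\mathbb S$ | Objective values of phantoms |
|---|---|
| is norm compact | none |
| is not compact but has the Radon–Nikodým property | a countable set, and every countable set occurs |
| lacks the Radon–Nikodým property | all of $\mathbb R$ occurs, with every feasible point a phantom |

The main point is the jump from the second row to the third. We are not aware of an earlier result that either limits the failure or identifies the cones for which it can be total. The third row cannot occur in reflexive spaces. It does contain the natural cone of $W_{1,1}[0,T]$, which is the state space used in [7]. Our tools are adaptations of a selection argument of Jayne and Rogers [10] and of constructions of Johnson [11] and Stegall [15, 16]. We prove the versions that we need.

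Section 2 establishes the trichotomy for the scalarized problem and for the KKT-reformulation. Section 3 shows that total failure occurs in an ordinary optimal control problem with finitely many criteria.

All spaces are real, and countable sets may be finite. We write $\langle w,z\rangle$ for the pairing of $w\in W$ and $z\in W^*$, $B^*$ for the adjoint of an operator $B$, and $C^D$ for the dual cone of $C$. The set

$$\mathbb S:=\{z\in C^D\mid\langle e,z\rangle=1\}$$

is non-empty, convex and weak\* compact. As in [7], local optimality refers to the norm topology. The space $W_{1,p}[0,T]$ carries the norm $\|w\|_{L_p}+\|\dot w\|_{L_p}$. We denote the Dirac measure at $t$ by $\delta_t$ and the Kronecker symbol by $\delta_{st}$.

A weak\* compact convex set has the *Radon–Nikodým property* (RNP) if each of its non-empty subsets has non-empty, relatively weak\* open subsets of arbitrarily small norm diameter. This is one of several equivalent definitions, see [4, Chapter 4], and it is the only one we use. Norm compact sets have this property.

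For a finite binary word $s$, let $|s|$ be its length and $s^-$ the word without its last letter. For $\omega\in\{0,1\}^{\mathbb N}$, we write $s\prec\omega$ if $s$ is an initial segment of $\omega$.

A point $y\in\Gamma(x)$ is weakly efficient if no $y'\in\Gamma(x)$ satisfies $f(x,y)-f(x,y')\in\operatorname{int}C$. Let $\Psi(x,z)$ be the set of minimizers of $\langle f(x,\cdot),z\rangle$ over $\Gamma(x)$. We recall a standard consequence of the separation theorem.

**Lemma 1.1** (cf. [9, Chapter 5]) *For each $x\in X$ we have $\Psi_{we}(x)=\bigcup_{z\in\mathbb S}\Psi(x,z)$.*

## 2 Phantoms of the surrogate problems

Lemma 1.1 leads to the scalarized problem

$$F(x,y)\to\min_{x,y,z},\qquad x\in X_{ad},\qquad z\in\mathbb S,\qquad y\in\Psi(x,z).\tag{3}$$

Put $\Theta(x,y):=\{z\in\mathbb S\mid y\in\Psi(x,z)\}$.

**Definition 2.1** A feasible point $(\hat x,\hat y)$ of (1) is a **phantom** if it is not a local solution of (1), although $(\hat x,\hat y,z)$ is a local solution of (3) for every $z\in\Theta(\hat x,\hat y)$. The set of values of $F$ at phantoms is denoted by $\Phi$.

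**Example 2.1** Let $W$ be $C[0,T]$ or $W_{1,p}[0,T]$ with $1\le p<\infty$. Let $C$ be the cone of non-negative functions and $e\equiv1$. Each $z\in\mathbb S$ satisfies $|\langle w,z\rangle|\le\max|w|$, so $\mathbb S$ consists of the probability measures on $[0,T]$.

For $p>1$, the embedding of $W_{1,p}[0,T]$ into $C[0,T]$ is compact. Its adjoint is compact by Schauder's theorem, so $\mathbb S$ is norm compact.

Now let $W$ be $W_{1,1}[0,T]$ or $C[0,T]$. For $t\ne t'$, take a monotone, piecewise affine function with values in $[0,1]$ that equals $1$ at $t$ and $0$ at $t'$. Its norm is at most $T+1$, and hence

$$\|m\delta_t-m'\delta_{t'}\|_{W^*}\ge\frac{m}{T+1}\qquad\text{for all } m,m'\ge0.\tag{4}$$

The set of Dirac measures has no weak\* isolated point, so $\mathbb S$ lacks the RNP. Consider $X=Y=\mathbb R$, $X_{ad}=[0,T]$, $F(x,y)=x$, and an unconstrained follower with

$$f(x,y)(t)=y\,(t-x)^2.$$

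The scalarized lower level problem is solvable only if $\int(t-x)^2\,dz(t)=0$. Thus $\Psi_{we}(x)=\mathbb R$ and $\Theta(x,y)=\{\delta_x\}$ for $x\in X_{ad}$. By (4), $x$ is locally constant on the feasible set of (3). Every feasible point with $x>0$ is therefore a phantom. □

We shall see that such a collapse is possible precisely when the RNP fails. We begin with the upper bounds. Let $M$ be a metric space and $\Sigma$ a weak\* compact convex subset of a dual Banach space. We call a set-valued mapping $\Xi$ from $M$ to $\Sigma$ *admissible* if its values are non-empty and its graph is closed in $M\times(\Sigma,\text{weak}^*)$.

**Lemma 2.1** *Let $M$ be separable, $\Xi$ admissible and $F\colon M\to\mathbb R$. Let $P$ be the set of all $p\in M$ such that, for every $\zeta\in\Xi(p)$, the point $(p,\zeta)$ minimizes $F$ locally on the graph of $\Xi$, where $\Sigma$ now carries the norm topology.*

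1. *If $\Sigma$ is norm compact, each $p\in P$ minimizes $F$ locally on $M$.*
2. *If $\Sigma$ has the RNP, then $F(P)$ is countable.*

*Proof* 1. This is the argument of [7]. Suppose that $p_n\to p$ and $F(p_n)<F(p)$. Choose $\zeta_n\in\Xi(p_n)$. A subsequence converges in norm to some $\zeta\in\Xi(p)$, so $p\notin P$.

2. In the manner of [10], we construct a selection of $\Xi$ with norm separable range. Call $N\subseteq M$ *$\varepsilon$-small* if some weak\* compact set $Q$ of diameter at most $\varepsilon$ meets $\Xi(p)$ for all $p\in N$.

We first show that each non-empty $R\subseteq M$ has a non-empty, relatively open, $\varepsilon$-small subset. The values of $\Xi$ are weak\* compact. By Zorn's lemma, the graph of $\Xi|_R$ therefore contains a minimal closed subset $H$ of $R\times(\Sigma,\text{weak}^*)$ that projects onto $R$. Let $H_\Sigma$ be its projection to $\Sigma$. Choose a weak\* open set $O$ such that $O\cap H_\Sigma$ is non-empty and has diameter at most $\varepsilon$. The projection of $H\setminus(R\times O)$ to $R$ is closed because $\Sigma$ is compact. It differs from $R$ because $H$ is minimal. Its complement in $R$ is the required set, with $Q$ the weak\* closure of $O\cap H_\Sigma$.

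Next, let $U$ be the union of all open subsets of $M$ that are countable unions of $\varepsilon$-small sets. By the Lindelöf property, $U$ is itself such a set. If $U\ne M$, the previous step with $R=M\setminus U$ gives a larger one. Hence $M$ has a countable partition into $\varepsilon$-small sets $M_i$, with associated sets $Q_i$.

Apply this with $\varepsilon=1$. Then apply it with $\varepsilon=1/2$ to each admissible mapping $p\mapsto\Xi(p)\cap Q_i$ on $M_i$, and continue in this way. For each $p$ we obtain a decreasing sequence of non-empty weak\* compact subsets of $\Xi(p)$ whose diameters tend to zero. Let $\sigma(p)$ be their common point. Only countably many sets $Q$ are used, and $\sigma(p)$ lies in such sets of arbitrarily small diameter. Thus $\sigma(M)$ is norm separable.

Consequently, the graph of $\sigma$ has a countable base in the norm topology. For $p\in P$, the number $F(p)$ is the infimum of $F$ over some member of this base. Hence $F(P)$ is countable. □

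For the lower bounds we need substitutes for the Dirac measures of Example 2.1. The next lemma provides them. Its two parts are versions of the factorization results in [11] and [15, 16], respectively, in which the functionals are found inside $\mathbb S$.

**Lemma 2.2**

1. *If $\mathbb S$ is not norm compact, there are $z_0,z_1,\ldots\in\mathbb S$ and a bounded sequence $(w_n)_{n\ge1}$ in $W$ such that $\langle w_n,z_m\rangle=\delta_{nm}$ for all $n\ge1$ and $m\ge0$.*
2. *If $\mathbb S$ lacks the RNP, there are $z_\omega\in\mathbb S$, $\omega\in\{0,1\}^{\mathbb N}$, and a bounded family $(w_s)$ in $W$, indexed by the binary words, such that $\langle w_s,z_\omega\rangle$ equals $1$ if $s\prec\omega$ and $0$ otherwise.*

*Proof* In both parts we work in a closed separable subspace $W_0\subseteq W$. The set $\mathbb S_0$ of restrictions of elements of $\mathbb S$ to $W_0$ is weak\* compact and metrizable. Finite-dimensional subspaces of $W_0^*$ are weak\* closed, which gives the following fact.

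$(*)$ If $N\subseteq W_0^*$ is a finite-dimensional subspace and $\operatorname{dist}(d,N)>\varepsilon$, then some $u\in W_0$ with $\|u\|\le1/\varepsilon$ annihilates $N$ and satisfies $\langle u,d\rangle=1$.

1. Take a uniformly separated sequence in $\mathbb S$, and choose $W_0$ so that restriction preserves its mutual distances. Passing to a subsequence, we obtain $\mu_n\to\mu_0$ weak\* in $\mathbb S_0$ and $\varepsilon>0$ such that $d_n:=\mu_n-\mu_0$ satisfies $\|d_n\|\ge3\varepsilon$.

For each finite-dimensional $N$, we have $\operatorname{dist}(d_n,N)>\varepsilon$ for all large $n$. Otherwise, along a subsequence, $\|d_n-\nu_n\|\le\varepsilon$ with $\nu_n\to\nu$ in $N$. Weak\* lower semicontinuity of the norm gives $\|\nu\|\le\varepsilon$. Along this subsequence we get $\limsup\|d_n\|\le2\varepsilon$, a contradiction.

Using $(*)$ and $d_n\to0$ weak\*, we can thus select inductively a further subsequence and vectors $u_n$ with $\|u_n\|\le1/\varepsilon$ such that $D_{mn}:=\langle u_n,d_m\rangle$ satisfies

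$$D_{mn}=0\ \ (m<n),\qquad D_{nn}=1,\qquad|D_{mn}|\le2^{-m}\ \ (m>n).$$

As an operator on $\ell_1$, this matrix satisfies $\|D-I\|\le1/2$. Define $U\colon\ell_1\to W_0$ on the unit vectors by $U\mathbf e_n=u_n$. The vectors $\tilde w_n:=UD^{-1}\mathbf e_n$ are bounded, and $\langle\tilde w_n,d_m\rangle=\delta_{nm}$. Extend each $\mu_m$ to some $z_m\in\mathbb S$ and put $w_n:=\tilde w_n-\langle\tilde w_n,z_0\rangle e$.

2. There are $\varepsilon_0>0$ and a non-empty subset of $\mathbb S$ all of whose non-empty, relatively weak\* open subsets have diameter greater than $\varepsilon_0$. Each such open set contains two others whose elements differ by more than $\varepsilon_0$ at one fixed unit vector. Iterate this splitting and take a weak\* cluster point along each branch. We obtain uncountably many points of $\mathbb S$, any two of which differ by at least $\varepsilon_0$ at one of countably many unit vectors. Let $W_0$ be the closed span of these vectors. Then $\mathbb S_0$ is not norm separable.

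For each countable ordinal $\alpha$, choose $\mu^\alpha\in\mathbb S_0$ outside the norm closed span of its predecessors. For some $\varepsilon>0$, uncountably many of these points have distance greater than $\varepsilon$ from that span. We keep only those. The weak\* topology of $\mathbb S_0$ has a countable base. After discarding countably many more points, we therefore obtain a non-empty set $Q$ whose non-empty, relatively weak\* open subsets are all uncountable.

Let $O_1,\ldots,O_N$ be such subsets, and fix an index $i$ and $\eta>0$. Choose a point in each $O_j$ with $j\neq i$, and then a point in $O_i$ whose ordinal is larger than theirs. By $(*)$, some $u$ with $\|u\|\le1/\varepsilon$ takes the value $\delta_{ij}$ at the $j$-th point. After shrinking the open sets around these points, we have $|\langle u,\mu\rangle-\delta_{ij}|\le\eta$ for $\mu\in O_j$.

Put $\eta_n:=4^{-n}/12$. For $n=0,1,\dots$, apply this step once for each word of length $n$, and then shrink the sets once more. This yields vectors $u_s$ with $\|u_s\|\le1/\varepsilon$ and non-empty, relatively open sets $O_t\subseteq Q$ with $O_t\subseteq O_{t^-}$ such that, for $|t|=n$ and $\mu,\mu'\in O_t$,

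$$|\langle u_s,\mu\rangle-\delta_{st}|\le\eta_n\quad(|s|=n),\qquad|\langle u_s,\mu-\mu'\rangle|\le\eta_n\quad(|s|\le n).$$

Choose $\mu_t\in O_t$ and define

$$D_{ts}:=\begin{cases}0&\text{if }|t|<|s|,\\ \langle u_s,\mu_t\rangle&\text{if }|t|=|s|,\\ \langle u_s,\mu_t-\mu_{t^-}\rangle&\text{if }|t|>|s|.\end{cases}$$

For $|s|=m$ we have

$$\sum_t|D_{ts}-\delta_{ts}|\le2^m\eta_m+\sum_{n>m}2^n\eta_{n-1}\le3\sum_{n\ge0}2^n\eta_n=\frac12.$$

Hence $D$ is invertible on the space $\ell_1$ over the set of words. Let $z_\omega\in\mathbb S$ extend a weak\* cluster point of $(\mu_t)_{t\prec\omega}$. Telescoping gives $\langle u_s,z_\omega\rangle=\sum_{t\prec\omega}D_{ts}$. With $U\mathbf e_s:=u_s$, it follows that

$$\langle U\xi,z_\omega\rangle=\sum_{t\prec\omega}(D\xi)_t\qquad\text{for all }\xi\in\ell_1.$$

The vectors $w_s:=UD^{-1}\mathbf e_s$ have the required properties. □

We now turn these systems into smooth families of linear equations for the weights.

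**Lemma 2.3** *Assume either that (a) $\mathbb S$ is not norm compact and $E\subseteq\mathbb R$ is countable, or that (b) $\mathbb S$ lacks the RNP and $E=\mathbb R$. Then there is a $C^\infty$-mapping $B\colon\mathbb R\to L(\ell_2,W)$ such that all the sets*

$$\mathbb S(x):=\{z\in\mathbb S\mid B(x)^*z=0\}$$

*are non-empty and*

$$\inf_{x'\ne x}\operatorname{dist}\big(\mathbb S(x),\mathbb S(x')\big)>0\qquad\text{for all }x\in E.\tag{5}$$

*In case (a), some selection $\gamma(x)\in\mathbb S(x)$ is norm continuous at each $x\notin E$. In case (b), the lower bound in (5) is uniform in $x$.*

*Proof* Let $a_n\colon\mathbb R\to W$ be countably many $C^\infty$-functions, each of which is bounded and has bounded derivatives of every order. Choose $\kappa_n>0$ with $\kappa_n\sup_x\|a_n^{(m)}(x)\|\le2^{-n}$ for $0\le m\le n$. Then $B(x)y:=\sum_n\kappa_ny_na_n(x)$ defines a $C^\infty$-mapping, and

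$$\mathbb S(x)=\{z\in\mathbb S\mid\langle a_n(x),z\rangle=0\text{ for all }n\}.$$

It remains to choose the functions $a_n$. Let $L$ bound the norms of the vectors from Lemma 2.2.

(a) Write $E=\{x_1,x_2,\dots\}$. Relabel the pairs $(w_n,z_n)$, $n\ge1$, from the first part of Lemma 2.2 as $(w_{ji},z_{ji})$ with $j\ge1$ and $i\in\mathbb Z$. If $E$ is finite, omit the superfluous $j$. Take a $C^\infty$-function $\rho\ge0$ that vanishes outside $\{1/2<|r|<2\}$ and satisfies $\sum_{i\in\mathbb Z}\rho(2^ir)=1$ for $r\ne0$. At most two terms of this sum are non-zero. Put

$$\theta_{ji}(x):=2^{-j}\rho\big(2^i(x-x_j)\big),\qquad a_{ji}(x):=w_{ji}-\theta_{ji}(x)e,$$

$$\gamma(x):=z_0+\sum_j\sum_i\theta_{ji}(x)(z_{ji}-z_0).$$

The coefficients are non-negative and sum to at most $1$, so $\gamma(x)\in\mathbb S$. Biorthogonality gives $\gamma(x)\in\mathbb S(x)$. The $j$-th inner sum is locally finite away from $x_j$, and its norm is at most $2^{-j}\operatorname{diam}\mathbb S$. Hence $\gamma$ is norm continuous outside $E$.

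If $x'\ne x_j$, some $i$ satisfies $\theta_{ji}(x')\ge2^{-j-1}$, whereas $\theta_{ji}(x_j)=0$. Testing with $w_{ji}$ gives $\operatorname{dist}(\mathbb S(x_j),\mathbb S(x'))\ge2^{-j-1}/L$.

(b) It suffices to treat $x\in(0,1)$ and then to compose $B$ with a diffeomorphism $\mathbb R\to(0,1)$. Let $I_s\subseteq[0,1]$ be the closed dyadic interval with binary address $s$. Consider any two adjacent intervals $I_s,I_t$ of equal length, and put $J:=I_s\cup I_t$ and $w_J:=w_s+w_t$. Choose bounded $C^\infty$-functions $\alpha_J,\beta_J$ with bounded derivatives whose zero sets are $J$ and $\mathbb R\setminus\operatorname{int}J$, respectively. Define

$$a_J(x):=\alpha_J(x)\,w_J+\beta_J(x)\,(w_J-e).$$

For $z\in\mathbb S$, the equation $\langle a_J(x),z\rangle=0$ means $\langle w_J,z\rangle=0$ if $x\notin J$, and $\langle w_J,z\rangle=1$ if $x\in\operatorname{int}J$. At the endpoints of $J$ it imposes nothing. If $\omega$ is a binary expansion of $x$, then $z_\omega$ solves all these equations, so $\mathbb S(x)\ne\emptyset$.

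For $x\ne x'$, some $J$ contains $x$ in its interior and misses $x'$. Testing with $w_J$ gives $\operatorname{dist}(\mathbb S(x),\mathbb S(x'))\ge1/(2L)$. □

**Theorem 2.1** *Fix $W$ and $C$, and consider all problems (1) that satisfy the standing assumptions.*

1. *If $\mathbb S$ is norm compact, then $\Phi=\emptyset$ for every problem.*
2. *If $\mathbb S$ has the RNP but is not norm compact, the sets $\Phi$ that occur are exactly the countable subsets of $\mathbb R$.*
3. *If $\mathbb S$ lacks the RNP, there is a problem with $\Phi=\mathbb R$ such that (1) has no local solution, while every feasible point of (3) is a local solution, with a common radius of optimality.*

*The examples in statements 2 and 3 have $X_{ad}=X=\mathbb R$, $Y=\ell_2$ and $F(x,y)=x$. Their follower is unconstrained, and $f$ is of class $C^\infty$ and linear in $y$.*

*Proof* Let $M$ be the feasible set of (1). We claim that $\Theta$ is admissible on $M$. Its values are non-empty by Lemma 1.1. If $z\in\mathbb S\setminus\Theta(x,y)$, then $\langle f(x,y')-f(x,y),z\rangle<0$ for some $y'\in\Gamma(x)$. Since $\mathbb S$ is bounded, this expression is jointly continuous in $(x,y,y',z)$ when $\mathbb S$ carries the weak\* topology. Lower semicontinuity of $\Gamma$ now shows that the complement of the graph is open. Lemma 2.1 yields statement 1 and the countability in statement 2.

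For the examples, take $E$ and $B$ as in Lemma 2.3, and put $f(x,y):=B(x)y$ and $g:=0$. The linear functional $B(x)^*z$ has a minimizer on $\ell_2$ only if it vanishes. Hence $\Theta(x,y)=\mathbb S(x)$ and $\Psi_{we}(x)=\ell_2$. Problem (1) minimizes $x$ over $\mathbb R\times\ell_2$, so it has no local solution.

Let $x\in E$ and $z\in\mathbb S(x)$. By (5), all feasible points of (3) near $(x,y,z)$ have the same first component. Thus $(x,y)$ is a phantom for each $y$, and in case (b) the radius is uniform. If $x\notin E$, the feasible points $(x',y,\gamma(x'))$ converge to $(x,y,\gamma(x))$ as $x'\uparrow x$, so $(x,y)$ is not a phantom. Therefore $\Phi=E$. □

All three cases occur. For a Banach space $V$, take the cone $\{(r,v)\mid r\ge\|v\|\}\subseteq\mathbb R\times V$ and $e=(1,0)$. Then $\mathbb S$ is a copy of the closed unit ball of $V^*$, which has the RNP exactly when $V$ is an Asplund space [14]. The three cases correspond to finite-dimensional spaces, infinite-dimensional Asplund spaces such as $\ell_2$, and non-Asplund spaces.

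The same alternatives arise with finitely many criteria once Lagrange multipliers become variables. Let $W=\mathbb R^k$ carry its natural cone, with $\mathbb S$ the unit simplex. We add the following assumptions:

- $f$ and $g$ are Fréchet differentiable in $y$, and these derivatives are continuous in $(x,y)$,
- $K_l$ has an interior point $e_l$,
- for each $x\in\operatorname{dom}\Gamma$, some $\tilde y$ satisfies Slater's condition $g(x,\tilde y)\in-\operatorname{int}K_l$.

Slater points are dense in $\Gamma(x)$ and stay feasible under small changes of $x$, so lower semicontinuity of $\Gamma$ is now automatic. Moreover, the KKT-conditions characterize $\Psi(x,z)$, see [2]. This leads to the reformulation [7, (19)]:

$$\begin{gathered}F(x,y)\to\min_{x,y,z,\lambda},\qquad x\in X_{ad},\qquad z\in\mathbb S,\qquad\lambda\in K_l^D,\\ f'_y(x,y)^*z+g'_y(x,y)^*\lambda=0,\qquad\langle g(x,y),\lambda\rangle=0,\qquad g(x,y)\in-K_l.\end{gathered}\tag{6}$$

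We define phantoms of (6) as in Definition 2.1, now testing all associated pairs $(z,\lambda)$. Put $\mathbb S_l:=\{\lambda\in K_l^D\mid\langle e_l,\lambda\rangle=1\}$.

**Theorem 2.2** *Fix $k$, $Z_l$ and $K_l$. For the class of problems satisfying the additional assumptions above, statements 1–3 of Theorem 2.1 hold with (6) in place of (3) and $\mathbb S_l$ in place of $\mathbb S$. In the examples, the criteria are strongly convex and quadratic, and $g$ is of class $C^\infty$ and linear in the follower's variable.*

*Proof* Fix a point $(\hat x,\hat y)$ of the feasible set $M$ of (1) and a Slater point $\tilde y$ for $\hat x$. There is $r>0$ with $g(x,\tilde y)+re_l\in-K_l$ for all $x$ near $\hat x$. If $(x,y,z,\lambda)$ is feasible for (6), then $y$ minimizes the convex Lagrangian. For $x$ near $\hat x$ this gives

$$z^\top f(x,y)\le z^\top f(x,\tilde y)+\langle g(x,\tilde y),\lambda\rangle\le z^\top f(x,\tilde y)-r\langle e_l,\lambda\rangle.$$

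So there is $R>0$ such that $\langle e_l,\lambda\rangle\le R$ whenever $(x,y)$ lies in a suitable open neighbourhood $M'\subseteq M$ of $(\hat x,\hat y)$. Put $\Sigma:=\mathbb S\times[0,R]\times\mathbb S_l$ and

$$\Xi(x,y):=\{(z,\tau,\mu)\in\Sigma\mid(x,y,z,\tau\mu)\text{ is feasible for (6)}\}.$$

This mapping has non-empty values on $M'$. It is admissible because $g$, $f'_y$ and $g'_y$ are continuous and $\Sigma$ is bounded. The first two factors of $\Sigma$ are finite-dimensional, so $\Sigma$ inherits norm compactness and the RNP from $\mathbb S_l$. Since $(\tau,\mu)\mapsto\tau\mu$ is norm continuous, each phantom in $M'$ belongs to the set $P$ of Lemma 2.1. Countably many sets $M'$ cover $M$, which proves the upper bounds.

For the examples, apply Lemma 2.3 to $Z_l$, $e_l$ and $\mathbb S_l$. Let the leader minimize $x\in\mathbb R$. The follower chooses $(y,\eta)\in\ell_2\times\mathbb R$, with

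$$f_1=\dots=f_k:=\eta+\eta^2+\|y\|^2,\qquad g:=B(x)y-\eta e_l.$$

The point $(0,1)$ is a Slater point. Pairing the constraint with an element of $\mathbb S_l(x)$ shows that $\eta\ge0$ on the feasible set. Hence $(0,0)$ is the only weakly efficient point. For each $z$, its set of multipliers is exactly $\mathbb S_l(x)$. The proof now ends like that of Theorem 2.1. □

**Remark 2.1** Total failure is not restricted to cones with interior points. For $x\in[0,1]$, let the follower minimize $\int_0^1y\,dt$ over $y\in L_1[0,1]$ subject to $y(t)\ge0$ and $y(t)\ge x-t$, with both constraints posed in $L_1[0,1]$. The solution is $\max\{x-t,0\}$. The multipliers are the indicator functions of $(x,1)$ and $(0,x)$. For different values of $x$ they have distance $1$ in $L_\infty[0,1]$. Every feasible point of the KKT-reformulation is therefore isolated.

## 3 A state-constrained semivectorial bilevel optimal control problem

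Dempe and Mehlitz [7, Theorem 3.1] proved that local optimality transfers from the KKT-reformulation for a linear controllable follower with a surjective affine terminal equation. Linear followers with convex integral criteria are treated by Bonnel and Morgan [3]. We now show that a single pure state constraint can destroy the transfer at every feasible point that is not locally optimal, without any specially constructed data.

The leader steers a scalar state and solves

$$\begin{gathered}F_0(x(T),y(T))\to\min_{x,u,y,v},\qquad\dot x(t)=G_0(t,x(t),u(t))\ \text{ a.e.},\\ x(0)=x_0,\qquad\xi_0\le x(T)\le\xi_1,\qquad(y,v)\in\Psi_{we}(x,u).\end{gathered}\tag{7}$$

The follower steers a double integrator over an obstacle whose height is set by the leader:

$$\begin{gathered}\Big(\tfrac12\int_0^Tv(t)^\top R_iv(t)\,dt\Big)_{i=1,\dots,k}\to\min_{y,v},\qquad\ddot y(t)=b^\top v(t)\ \text{ a.e.},\\ y(0)=\dot y(0)=0,\qquad\psi(t)-x(T)-y(t)\le0\quad\text{for all }t\in[0,T].\end{gathered}\tag{8}$$

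We assume the following:

- $F_0$ and $G_0$ are continuous, $x\in W_{1,1}[0,T]$, $u\in L_1^r[0,T]$ and $v\in L_2^q[0,T]$,
- $R_1,\dots,R_k\in\mathbb R^{q\times q}$ are symmetric and positive definite, and $b\in\mathbb R^q\setminus\{0\}$,
- $\psi\in C^2[0,T]$ satisfies $\psi(0)=0$ and $\ddot\psi<0$, and it attains its maximum at some $t^*\in(0,T)$,
- $0<\xi_0<\xi_1<\psi(t^*)$.

We eliminate the follower's state by $y(t)=\int_0^T(t-s)_+\,b^\top v(s)\,ds$, where $a_+:=\max\{a,0\}$. The state constraint may then be posed in $Z_l=C[0,T]$ or in $Z_l=W_{1,p}[0,T]$ with $1\le p<\infty$. By Example 2.1, the multipliers are the finite non-negative measures in each case. With $R(z):=\sum_iz_iR_i$, the two equations in (6) read

$$R(z)v(s)=b\int_{[0,T]}(t-s)_+\,d\lambda(t)\ \text{ a.e.},\qquad\int_{[0,T]}\big(\psi-x(T)-y\big)\,d\lambda=0.\tag{9}$$

Thus the feasible set of the KKT-reformulation is the same for all these choices of $Z_l$. Only its topology changes.

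**Lemma 3.1** *For each $\xi\in[\xi_0,\xi_1]$ there is a unique $\tau=\tau(\xi)\in(0,t^*)$ with*

$$\psi(\tau)-\tfrac23\tau\dot\psi(\tau)=\xi.\tag{10}$$

*It is continuous and strictly increasing in $\xi$. Put $m:=2\dot\psi(\tau)/\tau^2$ and $c(z):=(b^\top R(z)^{-1}b)^{-1}$. For $x(T)=\xi$ and $z\in\mathbb S$, the only feasible control and the only non-negative measure satisfying (9) are*

$$v(s)=c(z)\,m\,(\tau-s)_+\,R(z)^{-1}b,\qquad\lambda=c(z)\,m\,\delta_\tau.\tag{11}$$

*The associated state $y_\xi$ does not depend on $z$.*

*Proof* The left-hand side of (10) equals $0$ at $\tau=0$ and $\psi(t^*)$ at $\tau=t^*$. Its derivative $\frac13\dot\psi(\tau)-\frac23\tau\ddot\psi(\tau)$ is positive on $(0,t^*)$. This proves the claims about $\tau$. We also have $m>0$.

The control in (11) gives $\ddot y_\xi(t)=m(\tau-t)_+$. Hence $y_\xi$ is convex and independent of $z$, and

$$\dot y_\xi(\tau)=\tfrac12m\tau^2=\dot\psi(\tau),\qquad y_\xi(\tau)=\tfrac13m\tau^3=\tfrac23\tau\dot\psi(\tau)=\psi(\tau)-\xi.$$

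The strictly convex function $y_\xi-\psi+\xi$ is therefore non-negative and vanishes only at $\tau$. So $v$ is feasible, and (9) holds by substitution.

The KKT-conditions are sufficient for optimality and the scalarized objective is strictly convex, so $v$ is unique. Complementarity forces each multiplier to be a multiple of $\delta_\tau$, and the first equation in (9) fixes the factor. □

**Theorem 3.1** *Consider (7), (8) under the assumptions of this section, together with the KKT-reformulation (6).*

1. *Let $Z_l=W_{1,p}[0,T]$ with $1<p<\infty$. If a feasible point of (7) solves (6) locally for all associated pairs $(z,\lambda)$, then it solves (7) locally.*
2. *Let $Z_l=W_{1,1}[0,T]$ or $Z_l=C[0,T]$. Then, for every choice of $F_0$ and $G_0$, every feasible point of (6) is a local solution of (6). This remains true if distances are measured in $\lambda$ alone.*

*Proof* 1. Problem (8) is infeasible for $x(T)\le0$, because $y(0)=\dot y(0)=0=\psi(0)$ and $\dot\psi(0)>0$. For $x(T)>0$, the state $y(t)=\kappa t^2$ with large $\kappa$ satisfies the constraint strictly. The criteria are smooth and convex, and the constraint mapping is continuous and affine. Hence Theorem 2.2 applies, and $\mathbb S_l$ is norm compact by Example 2.1.

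2. Fix a feasible point of (6), with terminal state $x(T)=\xi$ and multiplier $\lambda=c(z)m\delta_\tau$. Take another feasible point with terminal state $\xi'$ and multiplier $\lambda'$. If $\xi'\ne\xi$, then $\tau(\xi')\ne\tau$, and (4) gives

$$\|\lambda-\lambda'\|_{Z_l^*}\ge\frac{c(z)\,m}{T+1}.$$

Every feasible point whose multiplier is closer to $\lambda$ than this therefore has $\xi'=\xi$. By Lemma 3.1, it has the same objective value $F_0(\xi,y_\xi(T))$. □

For a concrete case, take $\dot x=u$ and $F_0=x(T)$. Subtracting a small constant from $u$ lowers $x(T)$, and for fixed $z$ the control (11) depends continuously on $\xi$. The local solutions of (7) are therefore exactly the feasible points with $x(T)=\xi_0$. In $W_{1,1}[0,T]$ and in $C[0,T]$, all other feasible points are phantoms. This happens although the follower is controllable, strongly convex and strictly feasible, and has a unique multiplier for each weight.

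In [7], a maximum principle is derived from local optimality in the KKT-reformulation, and a constraint qualification is suggested as protection against its degeneracy. Theorem 3.1 marks a limit of this approach. If the state constraint in (8) is posed in $W_{1,1}[0,T]$ or $C[0,T]$, every condition that is necessary for local optimality in (6) holds at all feasible points. A condition that requires a constraint qualification holds wherever that qualification does. A useful optimality condition must therefore exploit more than norm-local optimality in these spaces, for instance local optimality with $p>1$. We leave open whether the dichotomy between countable and total failure extends to all constraint cones with empty interior under Robinson's constraint qualification.
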